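# How polarized consensus-based sampling weighs its modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polarized consensus-based sampling localizes the interaction of particles with a Gaussian kernel of width $\kappa$ in order to handle multimodal targets. In this paper we ask which weights it gives to the modes. For two well-separated Gaussians on the line we prove that the mean-field dynamics preserve the shape of each mode and move mass between them according to an explicit nonlinear ODE, on a time scale which we determine including its constant. If both modes have variance $\sigma^2$, there is a critical width $\kappa_c=\sigma\sqrt{\beta/(1+\beta)}$ which does not depend on their distance. Below it, the ratio of the weights is raised to an explicit power larger than one. From $\kappa_c$ on, the lighter mode is emptied, even if the dynamics start at the target. If the variances differ then, under an explicit condition, the wider mode is emptied whatever its weight.

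## 1 Introduction

Consensus-based sampling (CBS) was proposed in [3] as a gradient-free method for sampling from $\pi=e^{-V}$. Its particles drift towards a weighted mean and diffuse according to a weighted covariance. All its steady states are Gaussian, so it cannot represent several modes. For this reason Bungert, Roith and Wacker [2] introduced polarized CBS, in which a kernel makes the mean and covariance local. They proved that Gaussian targets remain invariant for every Gaussian kernel. They did not expect exactness for mixtures, but their experiments suggested that the bias is small when the modes are far apart.

In [1] an affine-invariant variant was derived and analyzed for Gaussian targets and initial data. For that variant, the relation between a non-Gaussian target and the stationary law is listed as open [1, Remark 6]. We are not aware of a result on the relative weights of the modes for either method.

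These weights are the subject of this paper. The mechanism is as follows. Between two clusters lies a watershed, where both have the same kernel weight. A cluster which gains mass pushes the watershed away and thereby lowers its own escape rate. We show that this feedback keeps a fixed strength as the modes move apart. Separation therefore postpones the bias but does not remove it.

Slow mass exchange is known from other models. For aggregation equations with pairwise forces and constant noise, ODEs for the cluster masses were derived formally in [5] and [7]. Rigorous Kramers limits for linear Fokker–Planck equations can be found in [4, 8], and [9] treats an equation that is nonlocal through a scalar constraint. From this literature we take the idea of measuring mass with a committor function. In our setting the diffusion coefficient also depends on the solution, we have no gradient flow structure at our disposal, and the coefficients at the watershed are ratios of exponentially small tail integrals of the unknown law.

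**Main contributions.**

- Section 2.3: We give a reduced ODE for the weights and its exact time scale.
- Section 3.1: We prove that Gaussian targets are linearly stable for all $\beta,\kappa>0$.
- Sections 3.2–3.5: We prove that every mean-field solution started at a mixture of the two components follows the reduced ODE, and that large particle systems do the same (Theorem 3.7).
- Section 4: We deduce the power law for the weights, the critical kernel width, and the loss of the wider mode.

The theorem follows the dynamics up to the time at which a mode is emptied, and not beyond it.

## 2 Models

We identify densities with measures and write $\langle\rho,f\rangle=\int f\,d\rho$.

### 2.1 Polarized consensus-based sampling

Let $\beta,\kappa>0$ and $\mathsf k(x,y)=e^{-(x-y)^2/2\kappa^2}$. For a probability measure $\rho$ on $\mathbb R$ put
$$F[\rho](x):=\int \mathsf k(x,y)\pi(y)^\beta\,d\rho(y).$$
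Let $\mathsf m[\rho](x)$ and $\mathsf C[\rho](x)$ be the mean and variance of $\mathsf k(x,\cdot)\pi^\beta\rho/F[\rho](x)$. Differentiating under the integral, as for the mean-shift algorithm [6], gives
$$b[\rho]:=\mathsf m[\rho]-x=\kappa^2(\log F[\rho])',\qquad a[\rho]:=(1+\beta)\mathsf C[\rho]=(1+\beta)\kappa^2(1+b[\rho]').\tag{2.1}$$
The mean-field form of polarized CBS in sampling mode is the Itô equation
$$dX_t=b[\rho_t](X_t)\,dt+\sqrt{2a[\rho_t](X_t)}\,dW_t,\qquad \rho_t=\operatorname{Law}(X_t),\tag{2.2}$$
with generator $A[\rho]=b[\rho]\partial+a[\rho]\partial^2$. The particle system of [2] consists of $J$ copies with independent noises, in which $\rho_t$ is replaced by their empirical measure $\rho^J_t$.

The Fokker–Planck equation displayed in [2] has $\partial(a\,\partial\rho)$ in place of the Itô term $\partial^2(a\rho)$. The two agree in the Gaussian case, where $a$ is constant. We work with (2.2) throughout.

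Our estimates hold for every weak solution, so uniqueness is not needed. Existence follows from the standard compactness method [12]; see [10] for CBS without a kernel.

**Proposition 2.1.** *Let $V$ be continuous, bounded below and of at most quadratic growth. Let the particles start independently from a law $\rho_0$ with finite fourth moment. Then the particle system has a global weak solution. The laws of the empirical measures on path space are tight, and every limit point as $J\to\infty$ is concentrated on laws of weak solutions of (2.2) starting from $\rho_0$.*

*Proof.* Let $\mathcal E(y)=(x-y)^2/2\kappa^2+\beta(V(y)-\inf V)$. Since $\mathcal E$ and $e^{-\mathcal E}$ are negatively correlated, $\langle\rho,\mathcal Ee^{-\mathcal E}\rangle\le\langle\rho,\mathcal E\rangle\langle\rho,e^{-\mathcal E}\rangle$. Hence
$$b[\rho](x)^2+a[\rho](x)\le C\big(1+x^2+\langle\rho,y^2\rangle\big).$$
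The coefficients are jointly continuous in $(x,\rho)$ for the weak topology, so Skorokhod's theorem gives a global weak solution. On bounded time intervals, the Burkholder–Davis–Gundy and Gronwall inequalities bound the averaged fourth moments and give $\frac1J\sum_k\mathbb E|x^{(k)}_t-x^{(k)}_s|^4\le C|t-s|^2$. Thus the expected empirical measures are tight, and so are the laws of the empirical measures.

Let $f\in C_c^2$, and let $Y$ be a bounded continuous function of the path up to time $s$. For a law $\mu$ on path space with marginals $\mu_u$, the quantity
$$\int\Big(f(x_t)-f(x_s)-\int_s^tA[\mu_u]f(x_u)\,du\Big)Y(x)\,d\mu(x)$$
is continuous in $\mu$, because $A[\rho]f(x)$ is bounded and uniformly continuous when $\rho$ ranges over a weakly compact set. At the empirical measure its second moment is $O(1/J)$. So it vanishes almost surely at every limit point. A countable family of $(f,Y,s,t)$ identifies the martingale problem of (2.2). ∎

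### 2.2 Bimodal targets

Fix $0<\sigma_1\le\sigma_2$ and $w_1,w_2>0$ with $w_1+w_2=1$. Put
$$\tau_i:=\kappa^2+\frac{\sigma_i^2}{1+\beta},\qquad\theta_i:=\frac{\tau_i}{\sigma_i^2},\qquad\omega_i:=\frac{\kappa^2}{\tau_i},\qquad r_i:=1-\omega_i,$$
so that $\theta_1\ge\theta_2$. Our target is
$$\pi=w_1g_1+w_2g_2,\qquad g_i=\mathcal N(z_i,\sigma_i^2),\qquad z_1=-D\sqrt{\tau_1},\quad z_2=D\sqrt{\tau_2},$$
and we let $D\to\infty$. Up to translation and reflection, any two distinct centers have this form. Define
$$u_i(x):=\frac{(x-z_i)^2}{2\tau_i},\qquad v_i:=\theta_iu_i,\qquad m_i(x):=z_i+r_i(x-z_i),$$
and $u:=\min(u_1,u_2)$, $v:=\min(v_1,v_2)$. Then $\pi$ is comparable to $e^{-v}$. Completing the square gives
$$\frac{(x-y)^2}{2\kappa^2}+(1+\beta)v_i(y)=u_i(x)+\frac{(y-m_i(x))^2}{2r_i\kappa^2}.\tag{2.3}$$
Consequently, with
$$F_i(x):=\int\mathsf k(x,y)g_i(y)^{1+\beta}dy=\frac{\kappa\,g_i(z_i)^\beta}{\sqrt{(1+\beta)\tau_i}}\,e^{-u_i(x)},\qquad \phi_{i,x}(y):=\frac{\mathsf k(x,y)g_i(y)^\beta}{F_i(x)},$$
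we have $\phi_{i,x}g_i=\mathcal N(m_i(x),r_i\kappa^2)$. Inserting $F_i$ in (2.1) gives $b_i=-\omega_i(x-z_i)$ and $a_i=\omega_i\sigma_i^2$. The generator $A_i=b_i\partial+a_i\partial^2$ is that of an Ornstein–Uhlenbeck process with invariant law $g_i$. This is the invariance result of [2].

We assume
$$\Gamma^2+\eta<1,\qquad\text{where}\quad\Gamma:=\frac{\sqrt{\tau_2}-\sqrt{\tau_1}}{\sqrt{\tau_2}+\sqrt{\tau_1}},\quad\eta:=\frac{\sigma_2^4}{(\sigma_2^2+\beta\kappa^2)(\sigma_2^2+(1+\beta)\kappa^2)}.\tag{A}$$
Its role is to keep a second watershed, which lies behind the narrower mode, sufficiently far away.

For any $\beta$ and $\kappa$, condition (A) holds if the variances are equal or close enough. It holds for *all* $\sigma_1\le\sigma_2$ if $4(1+\beta)\kappa^2\ge\sigma_2^2$. Indeed, then $\omega_2\ge1/5$, so $\Gamma<\frac{1-\sqrt{\omega_2}}{1+\sqrt{\omega_2}}<\sqrt{\omega_2}$, while $\eta<1-\omega_2$.

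### 2.3 Reduced model for the weights

For $p\in(0,1)$ write $p_1=1-p$, $p_2=p$ and
$$\bar\rho_p:=p_1g_1+p_2g_2,\qquad\bar F:=p_1w_1^\beta F_1+p_2w_2^\beta F_2.$$
Inserting $\bar F$ in (2.1) gives a generator $\bar A$ with coefficients
$$\bar b=(1-q)b_1+qb_2,\qquad\bar a=(1-q)a_1+qa_2+(1+\beta)q(1-q)(b_2-b_1)^2,\tag{2.4}$$
where $q=q(x)$ is determined by
$$\frac q{1-q}=Q(p)\,e^{u_1-u_2},\qquad Q(p):=\frac{p_2}{p_1}\Big(\frac{w_2\sigma_1}{w_1\sigma_2}\Big)^\beta\sqrt{\frac{\tau_1}{\tau_2}}.$$
With $\nu:=\tau_1^{-1/2}+\tau_2^{-1/2}$ one computes
$$u_1(x)-u_2(x)=\nu Dx\Big(1-\frac{\Gamma x}{(1+\Gamma)z_1}\Big).\tag{2.5}$$
So the watershed $q=1/2$ between the modes lies within $O(1/D)$ of the origin, and $\bar a$ has a spike of height of order $D^2$ there. Define
$$\alpha_i:=\frac{\sqrt{\tau_i}}{\nu\sigma_i^2},\qquad B:=(1+\beta)\kappa^4\nu^2D^2,\qquad\varepsilon_i:=a_i\,g_i(z_i)\,\frac{\nu D}{4\log D}\Big(\frac B{a_i}\Big)^{\alpha_i}e^{-\theta_iD^2/2}.$$
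We shall prove that, on the time scale $1/\varepsilon_2$, the mass of the second mode obeys
$$\boxed{\ \dot{\mathsf p}=1_{\{\sigma_1=\sigma_2\}}\,(1-\mathsf p)\,Q(\mathsf p)^{\alpha_1}-\mathsf p\,Q(\mathsf p)^{-\alpha_2}.\ }\tag{2.6}$$

## 3 Mean-field analysis

Fix a solution $\mathsf p:[0,T]\to(0,1)$ of (2.6) and put $p_*:=\frac12\min_{[0,T]}\min(\mathsf p,1-\mathsf p)$. Let $X$ be any weak solution of (2.2) with $\rho_0=\bar\rho_{\mathsf p(0)}$, and write $A[\rho_t]=b^t\partial+a^t\partial^2$.

Throughout, $D$ is large. Constants $c,C>0$ may change from line to line. They, and all $O$- and $o$-terms, are uniform in time and in the choice of $X$, and the constants do not depend on $D$. We call a term *negligible* if it is $O(e^{-cD^2})$. Given $i\in\{1,2\}$, the other index is $j$.

### 3.1 Stability of a single mode

Fix $i$, translate so that $z_i=0$, and drop the index from $g,\sigma,r,\omega,\phi_x$. Define
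$$\mathcal Tf(x):=\langle g,f\phi_x\rangle,\qquad\mathcal D[H]:=\kappa^2H'\partial+(1+\beta)\kappa^4H''\partial^2,$$
$$\mathcal BH:=g^{-1}\big((1+\beta)\kappa^4(gH'')''-\kappa^2(gH')'\big).$$
Integration by parts gives $\langle g,\varphi\,\mathcal BH\rangle=\langle g,\mathcal D[H]\varphi\rangle$. For the target $g$, the linearization of (2.2) at $\rho=(1+f)g$ is generated by $\mathcal L:=A_i+\mathcal{BT}$. Let $L^2_0(g)$ be the space of mean-zero functions in $L^2(g)$.

**Proposition 3.1 (Linear stability).** *For every $c<\beta\omega/(1+\beta)$ there is $C$ such that $\|e^{t\mathcal L}\|\le Ce^{-ct}$ on $L^2_0(g)$.*

*Proof.* A Gaussian integral gives
$$\|\partial_x^n\phi_x\|_{L^2(g)}^2\le C(1+|x|)^{2n}\exp\Big(\frac{r^2x^2}{2\sigma^2-r\kappa^2}\Big),\qquad n\le4.$$
Since $r\kappa^2=(1-r)\sigma^2/(1+\beta)<2(1-r^2)\sigma^2$, the coefficient of $x^2$ is less than $1/2\sigma^2$. By Cauchy–Schwarz, $\mathcal{BT}$ is therefore bounded on $L^2_0(g)$. The Ornstein–Uhlenbeck semigroup $P_t=e^{tA_i}$ is compact for $t>0$, and bounded perturbations of the generator preserve this property [11, Section 3.1]. So $e^{\mathcal L}$ is compact.

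The operator $\mathcal L$ does not increase the degree of a polynomial. With $\xi=(1+\beta)\kappa^2/\sigma^2$ we have $r=1/(1+\xi)$ and $\omega=\xi r$. In degree $n$, the operators $A_i$, $\mathcal T$ and $\mathcal B$ multiply the leading coefficient by $-\omega n$, $r^n$ and $\frac{\xi n}{1+\beta}(1+(n-1)\xi)$, respectively. The eigenvalues on mean-zero polynomials are thus
$$\lambda_n=-\omega n\Big(1-\frac1{1+\beta}\,\frac{1+(n-1)\xi}{(1+\xi)^{n-1}}\Big)\le-\frac{\beta\omega n}{1+\beta},\qquad n\ge1,$$
by Bernoulli's inequality.

Suppose $e^{\mathcal L}$ had a spectral value $\lambda$ with $|\lambda|\ge e^{-c}$. By compactness its adjoint would have a corresponding eigenvector $f_*\ne0$. For each mean-zero polynomial $f$ we would get $|\lambda|^k|(f_*,f)|=|(f_*,e^{k\mathcal L}f)|=o(e^{-ck})$, hence $(f_*,f)=0$. This contradicts the density of polynomials. The spectral radius formula concludes the proof. ∎

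### 3.2 Which particles determine the coefficients

By (A) we can fix $K>1$ with $K\Gamma<1$ and $K^2(1-\eta)>1$. Let
$$I:=[(1+K)z_1,(1+K)z_2],\quad I_1:=I\cap(-\infty,0],\quad I_2:=I\cap[0,\infty),\quad h:=\theta_2D^2/2.$$
By (2.5), $(u_1-u_2)/x$ is positive and comparable to $D$ on $I$. In particular $u=u_i$ on $I_i$. Moreover, $\theta_2u\le K^2h$ on $I$, and $v\ge K^2h$ outside the interior of $I$.

Minimizing in $y$ for each component gives
$$\frac{(x-y)^2}{2\kappa^2}+\beta v(y)\ge(1-\eta\theta_2)u(x)\qquad\text{for all }x,y\in\mathbb R,\tag{3.1}$$
because $1-\frac{\tau_i}{\kappa^2+\sigma_i^2/\beta}=\frac{\sigma_i^2}{(1+\beta)(\sigma_i^2+\beta\kappa^2)}\le\eta\theta_2$.

The tails of the solution will be controlled by $e^{-\psi}$, where $\psi:=\min(v,h)$ on $[z_1,z_2]$ and $\psi:=v$ elsewhere. The influence of $y$ on the coefficients at $x$ is then governed by
$$E(x,y):=\frac{(x-y)^2}{2\kappa^2}+\beta v(y)+\psi(y)-u(x).$$

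**Lemma 3.2.** *On $I\times I$ we have $E\ge0$, with equality only if $x\in I_i$ and $y=m_i(x)$ for some $i$. On $M_i:=m_i(I_i)$ we have $v_i<v_j$, and on $M_i\cap[z_1,z_2]$ also $v_i<h$.*

*Proof.* First let $y\in[z_1,z_2]$ with $v(y)\ge h$. If $x\in[z_1,z_2]$, then $\theta_2u(x)\le h$ and (3.1) gives $E\ge(1-\eta)h$. Otherwise $|x-y|\ge|x-z_i|$ for the center $z_i$ nearest to $x$, and $\kappa^2<\tau_i$ gives $E\ge h$. So $E>0$ for such $y$.

For all other $y$ we have $\psi(y)=v(y)$, and the first claim follows from (2.3).

Now let $y=m_i(x)$ with $x\in I_i$. Subtracting the two instances of (2.3) gives
$$(1+\beta)(v_j-v_i)(y)=(u_j-u_i)(x)+\frac{(m_i(x)-m_j(x))^2}{2r_j\kappa^2}.$$
This is positive, since $u_j>u_i$ on $I_i\setminus\{0\}$ and $m_1(0)<0<m_2(0)$. Finally $\psi\le v$ and (2.3) give $E(x,y)\le0$, so $y$ does not belong to the first case. ∎

The interval $M_i$ contains $z_i$ and lies in the interior of $I_i$. Under $x\mapsto x/D$, all our sets become independent of $D$, as do $u,v,\psi,E$ after division by $D^2$. Strict inequalities on compact sets therefore hold with a margin $cD^2$.

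For small fixed $\delta>0$, let $G_i$ be the closed $2\delta D$-neighborhood of $M_i$, and let $\tilde I_i:=I_i\cup[-\delta D/2,\delta D/2]$. We choose $\delta$ so that $G_i$ lies in the interior of $I_i$, is disjoint from $\tilde I_j$, and
$$v_j-v_i\ge cD^2\ \text{ on }G_i,\qquad h-v_i\ge cD^2\ \text{ on }G_i\cap[z_1,z_2].\tag{3.2}$$
Let $\zeta_i$ be a smooth cutoff with uniformly bounded derivatives, supported in $G_i$ and equal to $1$ on the $\delta D$-neighborhood of $M_i$.

### 3.3 Tails and coefficients

Let $S\ge0$ be the first time at which $X$ is outside the interior of $I$, and let $\mu_t:=\mathbb P(X_t\in\cdot\,,\ t<S)$. Fix a smooth nondecreasing $\Theta$ with $\Theta=0$ on $(-\infty,-1]$ and $\Theta=1$ on $[1,\infty)$. Define
$$p(t):=\mathbb E\,\Theta(X_{t\wedge S}),\qquad H_i(t,x):=\langle\mu_t,\zeta_i(\phi_{i,x}-1)\rangle,$$
$$N(t):=\max_{i}\ \max_{0\le n\le4}\ \sup_{x\in\tilde I_i}e^{-|x-z_i|}\,|\partial_x^nH_i(t,x)|.$$
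From now on $p_i,Q,\bar F,\bar A$ are evaluated at $p(t)$.

Put $\mathfrak e:=\exp(-D^{3/2})$. Then negligible terms are $O(\mathfrak e^2)$, while $\mathfrak e\,e^{CD}\to0$ for every $C$. In Propositions 3.3–3.6 we assume that on $[0,t_1]$, for some $t_1\le T/\varepsilon_2\le e^h$,
$$\min(p_1,p_2)\ge p_*,\qquad N\le\mathfrak e,\qquad\sup_I\big(|b^t-\bar b|+|a^t-\bar a|\big)\le e^{-D}.\tag{H}$$
Their conclusions hold on $[0,t_1]$ and will improve all three bounds.

**Proposition 3.3 (Tails).** *There is a function $\Psi>0$ with $\log\Psi=\psi+O(D)$ on $I$ and $\Psi(y)=e^{v_i(y)}/(1+(y-z_i)^2)$ on $G_i$ such that*
$$\langle\mu_t,\Psi\rangle\le C,\qquad\mathbb P(S\le t)\le e^{-(K^2-1)h+CD}.\tag{3.3}$$

*Proof.* Let
$$\Psi_i(y):=\frac{e^{v_i(y)}}{1+(y-z_i)^2}\quad(i=1,2),\qquad\Psi_0(y):=\frac{e^{h-C_0D}}{\cosh y}.$$
Choose $C_0$ so large that $\Psi_0<\Psi_1$ on $[-1,z_2]$ and $\Psi_0<\Psi_2$ on $[z_1,1]$. Let $\Psi$ be the minimum of all three functions on $[z_1,z_2]$, and of $\Psi_1,\Psi_2$ elsewhere. By (3.2) it has the stated form and is continuous. On $I$ it has finitely many kinks, all concave.

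We claim that $A[\rho_t]\Psi_k\le C-c\Psi_k$ at every $y\in I$ where $\Psi_k$ attains this minimum. Since $|\Psi_k'|+|\Psi_k''|\le CD^2\Psi_k$ on $I$, errors of size $e^{-cD}$ in the coefficients do not matter. By (H) and (2.4) we may thus replace $A[\rho_t]$ by $\bar A$, and by $A_i$ on $I_i\setminus(-1,1)$. There are three cases.

*(a) The minimum is $\Psi_i$ and $y\in I_i$.* Then $|y|\ge1$. Translating $z_i$ to $0$ and writing $f=(1+y^2)^{-1}$, we get
$$\frac{A_i\Psi_i}{\Psi_i}=\omega_i\,\frac{\sigma_i^2f''+(yf)'}{f}.$$
This is bounded and tends to $-\omega_i$ as $|y|\to\infty$, which proves the claim.

*(b) The minimum is $\Psi_j$ and $y\in I_i$.* Then $y\notin[z_1,z_2]$ and $v_j\le v_i+C\log D$, although $|y-z_j|=|y-z_i|+z_2-z_1$. This forces $\sigma_1<\sigma_2$, $j=2$, $y<z_1$ and $|y-z_1|\ge(\sigma_1/\sigma_2-o(1))|y-z_2|$. Hence
$$\frac{A_1\Psi_2}{\Psi_2}\le\omega_1\frac{(y-z_2)^2}{\sigma_2^2}\Big(\frac{\sigma_1^2}{\sigma_2^2}-\frac{\sigma_1}{\sigma_2}+o(1)\Big)\le-c.$$

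*(c) The minimum is $\Psi_0$.* Then $v(y)\ge h-CD$, so $b_1\le-cD$ and $b_2\ge cD$. By (2.4) there is $C_1$ such that $\operatorname{sign}(y)\,\bar b\ge cD$ if $|y|\ge C_1/D$. We have
$$\bar A\Psi_0/\Psi_0=-\bar b\tanh y+\bar a\,(2\tanh^2y-1).$$
For $|y|\le C_1/D$ the first term is bounded and the second is at most $-cD^2$. For $C_1/D\le|y|\le1/2$ the first is negative and the second is at most $-\frac12\min(a_1,a_2)$. For $|y|\ge1/2$ the first is at most $-cD$ and the second is bounded. This proves the claim.

In the Itô–Tanaka formula, concave kinks contribute nonpositive terms. Also $\langle\rho_0,\Psi\rangle\le\sum_i\langle g_i,\Psi_i\rangle\le C$. Therefore
$$\mathbb E\big[e^{c(t\wedge S)}\Psi(X_{t\wedge S})\big]\le Ce^{ct},\qquad\mathbb E\,\Psi(X_{t\wedge S})\le C(1+t).$$
These imply (3.3), since $t\le e^h$ and $\Psi\ge e^{K^2h-CD}$ outside the interior of $I$. ∎

In particular, $\mathbb P(S\le t)$, the $\mu_t$-mass of $\{\zeta_1+\zeta_2<1\}$, and $\langle\mu_t,\zeta_i\rangle-p_i$ are negligible.

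**Proposition 3.4 (Coefficients).** *On $I$ we have $|b^t-\bar b|+|a^t-\bar a|\le\mathfrak e\,e^{CD}$. On $G_i$ we have, coefficient by coefficient,*
$$A[\rho_t]-A_i=p_i^{-1}\,\mathcal D[H_i(t)]+O(\mathfrak e^2e^{CD}).\tag{3.4}$$

*Proof.* We show that for $x\in I$ and $n\le2$,
$$F[\rho_t]^{(n)}(x)=\bar F^{(n)}(x)+\sum_{i:\,x\in\tilde I_i}w_i^\beta\,(F_iH_i)^{(n)}(x)+O\big(e^{-u(x)-cD^2}\big).\tag{3.5}$$
For all $y$ we have $|\partial_x^n\mathsf k(x,y)|\pi(y)^\beta\le CD^2e^{-u(x)+\eta K^2h}$. This follows from (3.1) for $|y|\le CD$, and from the decay of $\mathsf k$ otherwise. By (3.3) and $K^2(1-\eta)>1$, the contribution of $\rho_t-\mu_t$ belongs to the error term.

By (3.3) again, the restriction of $\mu_t$ to a set $Y\subset I$ contributes at most
$$\exp\Big(-u(x)+CD-\inf_{y\in Y}E(x,y)\Big).$$
By Lemma 3.2 and scaling, we may therefore replace $\mu_t$ by $\sum_{i:\,x\in\tilde I_i}\zeta_i\mu_t$. By (3.2) and $E\ge0$, we may replace $\pi^\beta$ by $w_i^\beta g_i^\beta$ on $G_i$. The $i$-th term is then the $n$-th derivative of $w_i^\beta F_i\,(\langle\mu_t,\zeta_i\rangle+H_i)$. Since $u_i-u\ge cD^2$ on $I\setminus\tilde I_i$, this proves (3.5).

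Now insert (3.5) in (2.1). The first claim follows because $\bar F\ge ce^{-u}$, $|F_i^{(n)}|\le CD^ne^{-u}$ and $N\le\mathfrak e$. On $G_i$, the function $F[\rho_t]/(w_i^\beta F_i)$ equals $p_i+H_i$ up to an error which is negligible in $C^2$. Expanding its logarithm gives (3.4). ∎

### 3.4 The modes keep their shape

**Proposition 3.5.** *We have $N(t)\le\mathfrak e/2$, and for all $f\in C^2(G_i)$,*
$$|\langle\mu_t-p_ig_i,\zeta_if\rangle|\le\mathfrak e\,e^{CD}\|f\|_{C^2(G_i)}.\tag{3.6}$$

*Proof.* As in Section 3.1, translate $z_i$ to $0$ and drop the index. By Proposition 3.3,
$$|\langle\mu_t,f\rangle|\le C\sup_y\,(1+y^2)g(y)|f(y)|\qquad\text{if }\operatorname{supp}f\subset G.\tag{3.7}$$
By reversibility, $gP_s\phi_x$ is the Gaussian density with mean $e^{-\omega s}rx$ and variance $\sigma^2-(\sigma^2-r\kappa^2)e^{-2\omega s}\in[r\kappa^2,\sigma^2]$. Thus $\log P_s\phi_x(y)$ is a quadratic polynomial in $(x,y)$ with coefficients $O(e^{-\omega s})$. For $1\le k+n\le6$ this gives
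$$g(y)\,|\partial_y^k\partial_x^nP_s\phi_x(y)|\le Ce^{-\omega s}(1+|x|+|y|)^{k+n}\exp\Big(-\frac{(y-e^{-\omega s}rx)^2}{2\sigma^2}\Big).\tag{3.8}$$
For $k=n=0$ the same holds without the prefactor $e^{-\omega s}$. Since $M$ is an interval containing $0$,
$$|y|\ge\delta D\quad\text{and}\quad|y-e^{-\omega s}rx|\ge\delta D/2\qquad\text{for }x\in\tilde I,\ y\in\operatorname{supp}(1-\zeta).\tag{3.9}$$

*Step 1: A Duhamel formula.* We use two kinds of test functions:

- $\varphi=\partial_x^n(\phi_x-1)$ with $x\in\tilde I$ and $n\le4$;
- $\varphi=f-\langle g,f\rangle$ with $\|f\|_{C^2(\mathbb R)}\le1$.

Both satisfy $\langle g,\varphi\rangle=0$. With $L:=\min(t,D^3)$ we claim that
$$\langle\mu_t,\zeta\varphi\rangle=\int_0^L\big\langle\mu_{t-s},\,\zeta\,(A[\rho_{t-s}]-A_i)P_s\varphi\big\rangle\,ds+\text{negligible}.\tag{3.10}$$
Apply Itô's formula to $s\mapsto\langle\mu_{t-s},\zeta P_s\varphi\rangle$. Apart from the displayed integral, it produces terms containing $\zeta'$ or $\zeta''$, and the term $\langle\mu_{t-L},\zeta P_L\varphi\rangle$.

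The former are negligible by (3.7)–(3.9), using $\|P_s\varphi\|_{C^2}\le C$ for the second kind of $\varphi$. If $L=D^3$, then $|P_L\varphi|\le e^{-cD^3}$ on $G$. If $L=t$, then by (3.2) the density of $\mu_0$ on $G$ is a constant multiple of $g$ up to a negligible relative error. Moreover $\langle g,|P_t\varphi|\rangle\le CD^4$, and $\langle g,\zeta P_t\varphi\rangle=-\langle g,(1-\zeta)P_t\varphi\rangle$ is negligible by (3.8) and (3.9). This proves (3.10). The last argument also shows, without (H), that $N(0)$ is negligible.

*Step 2: First consequences.* By (3.4) and (H), the coefficients of $A[\rho_{t-s}]-A_i$ are bounded by $C\mathfrak e\,e^{|y|}$ on $G$. Extend a given $f\in C^2(G)$ to $\mathbb R$ with comparable norm. Then (3.10) for the second kind of $\varphi$ gives (3.6).

For the first kind, (3.10), (3.7) and (3.8) give
$$|\partial_x^nH(t,x)|\le C\mathfrak e\,(1+|x|)^8e^{r|x|},\qquad x\in\tilde I,\ n\le4.\tag{3.11}$$
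Since $r<1$, there is $x_0$, independent of $D$, such that this is at most $\frac12\mathfrak e\,e^{|x|}$ for $|x|\ge x_0$.

*Step 3: Linearization.* It remains to treat $|x|\le x_0$. Define
$$U(t):=\int_0^tP_s\,\mathcal B\big(\zeta H(t-s)\big)\,ds\in L_0^2(g),\qquad R(t):=\zeta H(t)-\mathcal TU(t).$$
For $\varphi=\partial_x^n(\phi_x-1)$ we have
$$\partial_x^n\mathcal TU(t)(x)=\int_0^t\big\langle g,\mathcal D[\zeta H(t-s)]P_s\varphi\big\rangle\,ds.\tag{3.12}$$
By (3.8), this obeys the bound (3.11) for all real $x$. Hence $e^{-|x|}|\partial_x^nR|=o(\mathfrak e)$ for $|x|\ge\sqrt D$.

For $|x|\le\sqrt D$ we have $\zeta=1$ near $x$, and $\|P_s\varphi\|_{C^4}\le\|\varphi\|_{C^4}\le Ce^{Cx^2}\le e^{CD}$. Insert (3.4) in (3.10) and apply (3.6) to $f=\mathcal D[H]P_s\varphi$, which has $C^2(G)$-norm at most $\mathfrak e\,e^{CD}$. The factors $p_i$ cancel, and we obtain
$$\partial_x^nH(t,x)=\int_0^L\big\langle g,\zeta\,\mathcal D[H(t-s)]P_s\varphi\big\rangle\,ds+O(\mathfrak e^2e^{CD}).$$
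By (3.8) and (3.9), this integral differs negligibly from (3.12). Altogether $e^{-|x|}|\partial_x^nR|=o(\mathfrak e)$ on $\mathbb R$ for $n\le4$, and so $\|\mathcal BR\|_{L^2(g)}=o(\mathfrak e)$.

By its definition, $U$ is the mild solution of $\dot U=\mathcal LU+\mathcal BR$ with $U(0)=0$. Proposition 3.1 gives $\|U(t)\|_{L^2(g)}=o(\mathfrak e)$. For $|x|\le x_0$ we have $H=\mathcal TU+R$, and therefore $|\partial_x^nH|=o(\mathfrak e)$. ∎

### 3.5 Mass exchange

**Proposition 3.6 (Flux).** *There is an absolutely continuous function $\tilde p$ such that $\tilde p-p$ is negligible and*
$$\frac{d\tilde p}{dt}=\varepsilon_1p_1Q^{\alpha_1}-\varepsilon_2p_2Q^{-\alpha_2}+o(\varepsilon_2).$$

*Proof.* *Step 1: The scale function.* Let $\Phi(x):=-\int_0^x\bar b/\bar a$, and put $\Lambda_1:=BQ/a_1$ and $\Lambda_2:=B/(a_2Q)$. Both are comparable to $D^2$. We claim that, uniformly on $I_i\cap[z_1,z_2]$,
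$$\Phi(x)=v_i(x)-v_i(0)+\alpha_i\log\frac{\Lambda_i}{1+\Lambda_ie^{-\xi}}+o(1),\qquad\xi:=\nu D|x|.\tag{3.13}$$
We treat $i=2$, the other case being symmetric. On $[0,D^{-3/4}]$ we have
$$\frac{\bar b}{\bar a}=\frac{\alpha_2\nu D}{1+\Lambda_2e^{-\xi}}+O(1).$$
Indeed, for $\xi\le\log D$ both fractions are bounded, since $\bar a\ge cD$ there. For $\xi\ge\log D$, formulas (2.4) and (2.5) give $\bar b=a_2\alpha_2\nu D$ and $\bar a=a_2(1+\Lambda_2e^{-\xi})$, each up to a factor $1+O(1/D)$.

Integration yields $\Phi=-\alpha_2\log(1+e^\xi/\Lambda_2)+o(1)$ on this interval. This is (3.13), because $v_2(x)-v_2(0)=-\alpha_2\xi+o(1)$ there. On $[D^{-3/4},z_2]$, both $\Phi'-v_2'$ and $\Lambda_2e^{-\xi}$ are $O(\exp(-cD^{1/4}))$, so (3.13) persists.

*Step 2: A committor.* Let $\vartheta$ be a smooth cutoff which vanishes outside $[z_1,z_2]$, equals $1$ on $[z_1+1,z_2-1]$, and has fixed profiles in between. Define
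$$\chi_p(x):=\frac1Z\int_{-\infty}^x\vartheta e^\Phi,\qquad Z:=\int\vartheta e^\Phi.$$
Since $\int_0^\infty(1+e^\xi/\Lambda)^{-\alpha}d\xi=\log\Lambda+O(1)$, Step 1 gives
$$Z=(4+o(1))\frac{\log D}{\nu D}.$$
By construction $\bar A\chi_p=\bar a\,\vartheta'e^\Phi/Z$, which is supported within distance $1$ of the centers. Near $z_i$ it equals
$$(1+o(1))\,Z^{-1}a_i\Lambda_i^{\alpha_i}e^{-\theta_iD^2/2}\,\vartheta'e^{v_i}.$$
Applying (3.6) to $f=\vartheta'e^{v_i}$ and using $\varepsilon_1=O(\varepsilon_2)$, we get
$$\langle\mu_t,\bar A\chi_p\rangle=\varepsilon_1p_1Q^{\alpha_1}-\varepsilon_2p_2Q^{-\alpha_2}+o(\varepsilon_2).\tag{3.14}$$

*Step 3: Error terms.* On $I_i\cap[z_1,z_2]$ we have $v_i-v_i(0)\le\min(v_i,h)-h=\psi-h$, and $\psi$ is nondecreasing towards the origin. Hence (3.13) implies
$$|\chi_p-1_{(0,\infty)}|+|\chi_p'|+|\chi_p''|\le e^{-h+CD}\Psi.\tag{3.15}$$
From (2.4) we get $|\partial_p\Phi|\le CD^4$ on $[z_1,z_2]$, hence $|\partial_p\chi_p'|\le CD^4\chi_p'$. Integrating from either end gives $|\partial_p\chi_p|\le CD^4\min(\chi_p,1-\chi_p)$, so $\partial_p\chi_p$ obeys (3.15) as well. Also $|\dot p|\le CD^2\mu_t([-1,1])\le e^{-h+CD}$.

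Set $\tilde p(t):=\mathbb E\,\chi_{p(t)}(X_{t\wedge S})$. By (3.3) and (3.15), $\tilde p-p$ is negligible. Itô's formula gives
$$\frac{d\tilde p}{dt}=\langle\mu_t,\bar A\chi_p\rangle+\langle\mu_t,(A[\rho_t]-\bar A)\chi_p\rangle+\dot p\,\langle\mu_t,\partial_p\chi_p\rangle.$$
By Proposition 3.4, (3.3) and (3.15), the last two terms are bounded in absolute value by $\mathfrak e\,e^{-h+CD}$ and $e^{-2h+CD}$. Both are $o(\varepsilon_2)$, and (3.14) concludes the proof. ∎

We can now prove the main result. Let $d_{\rm BL}$ denote the bounded Lipschitz distance.

**Theorem 3.7.** *Assume (A), which is automatic if $\sigma_1=\sigma_2$. Let $\mathsf p:[0,T]\to(0,1)$ solve (2.6). Then, uniformly over all weak solutions of (2.2) with $\rho_0=\bar\rho_{\mathsf p(0)}$,*
$$\lim_{D\to\infty}\ \sup_{0\le t\le T}d_{\rm BL}\big(\rho_{t/\varepsilon_2},\,\bar\rho_{\mathsf p(t)}\big)=0.$$
*For the particle system with independent initial positions of law $\rho_0$,*
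$$\lim_{D\to\infty}\ \limsup_{J\to\infty}\ \mathbb E\sup_{0\le t\le T}d_{\rm BL}\big(\rho^J_{t/\varepsilon_2},\,\bar\rho_{\mathsf p(t)}\big)=0.$$

*Proof.* At $t=0$ the bounds (3.3) follow from $\langle\rho_0,\Psi\rangle\le C$, and both $N(0)$ and $p(0)-\mathsf p(0)$ are negligible. The proof of Proposition 3.4 uses only (3.3) and the first two parts of (H). So (H) holds at $t=0$.

The quantities in (H) are continuous in time. Let $t_1\le T/\varepsilon_2$ be maximal such that (H) holds on $[0,t_1]$. We have $\varepsilon_1=\varepsilon_2$ if $\sigma_1=\sigma_2$, and $\varepsilon_1=o(\varepsilon_2)$ otherwise. Proposition 3.6 and Gronwall's inequality therefore give
$$\sup_{t\le t_1}|p(t)-\mathsf p(\varepsilon_2t)|=o(1).$$
Together with Propositions 3.4 and 3.5, this shows that all three inequalities in (H) are strict at $t_1$. Hence $t_1=T/\varepsilon_2$.

The first claim now follows from (3.3) and (3.6), after mollifying Lipschitz test functions at scale $1/D$. The second follows from the first and Proposition 2.1, since the supremum is a bounded continuous function of the empirical measure on path space. ∎

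## 4 Examples

The choice $\mathsf p(0)=w_2$ starts the method at the exact target. We say that a mode is *emptied* if its mass in (2.6) tends to zero in finite time. By Theorem 3.7, its mass under (2.2) then falls below any given positive level within a time $O(1/\varepsilon_2)$, for all large $D$.

### 4.1 Equal variances

Let $\sigma_1=\sigma_2=\sigma$ and $\theta=\kappa^2/\sigma^2+1/(1+\beta)$. Then $\alpha_1=\alpha_2=\theta/2$, and (2.6) becomes
$$\dot{\mathsf p}=2\sqrt{\mathsf p(1-\mathsf p)}\,\sinh\Big(\frac{\theta-1}2\log\frac{\mathsf p}{1-\mathsf p}+\frac{\beta\theta}2\log\frac{w_2}{w_1}\Big).$$
The rate $\varepsilon_2$ is a constant multiple of $D^{1+\theta}e^{-\theta D^2/2}/\log D$. The condition $\theta<1$ is equivalent to
$$\kappa<\kappa_c:=\sigma\sqrt{\frac\beta{1+\beta}}.$$

**Narrow kernels.** If $\kappa<\kappa_c$, every solution converges to the equilibrium
$$\frac{\mathsf p}{1-\mathsf p}=\Big(\frac{w_2}{w_1}\Big)^\gamma,\qquad\gamma=\frac{\kappa_c^2+\beta\kappa^2}{\kappa_c^2-\kappa^2}>1.$$
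So unequal weights are never reproduced, and the heavier mode is always favored. For $\beta=1$ and $\kappa=\sigma/2$ we get $\gamma=3$: weights $2:1$ turn into $8:1$.

**Wide kernels.** Let $\kappa\ge\kappa_c$ and $\mathsf p(0)=w_2<1/2$. Then the argument of $\sinh$ is at most $\frac{\beta\theta}2\log(w_2/w_1)<0$ along the solution. Hence $\dot{\mathsf p}\le-c\sqrt{\mathsf p}$, and the lighter mode is emptied. For $\kappa>\kappa_c$ the only interior equilibrium is repelling. Even if $w_1=w_2$, any initial imbalance then empties one mode.

Thus, for the long-run weights, the kernel has to be narrow compared with the *width* of the modes. Being narrow compared with their distance is not enough.

### 4.2 Unequal variances

If $\sigma_1<\sigma_2$ and (A) holds, then (2.6) reads
$$\dot{\mathsf p}=-c\,\mathsf p^{1-\alpha_2}(1-\mathsf p)^{\alpha_2}$$
with $c>0$. The function $\mathsf p^{\alpha_2}$ decreases at a rate bounded away from zero. So the wider mode is emptied for all weights and all $\mathsf p(0)\in(0,1)$. In particular, for every $\beta$ and $\kappa$, an arbitrarily small fixed difference in the variances causes the loss of a mode, even one which carries 99% of the target.

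The bimodal experiment in [2] uses $\beta=1$, $\kappa\in\{0.4,0.6,0.8\}$, and variances $0.1$ and $0.25$ in the second coordinate. These values satisfy (A), so the conclusion applies to the well-separated one-dimensional analogue of that experiment. The two-dimensional target itself is not covered.

### 4.3 Higher dimensions

Consider the target $\pi\otimes g_\perp$ on $\mathbb R^d$, where $g_\perp$ is a nondegenerate Gaussian, and the isotropic Gaussian kernel. For a law $\rho\otimes g_\perp$ the weighted measure is a product, so its covariance is block diagonal. The first coordinate then follows (2.2), and the others form a stationary Ornstein–Uhlenbeck process. Hence $\rho_t\otimes g_\perp$ is a solution of the $d$-dimensional mean-field dynamics, and the conclusions above hold for it. This includes every well-separated mixture of two Gaussians with common covariance $\sigma^2\mathrm{Id}$.

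## 5 Conclusion and outlook

We determined how polarized CBS distributes mass between two distant Gaussian modes. Started at the target, it stays close to the target for times $o(1/\varepsilon_2)$, which is consistent with the observations in [2]. On the time scale $1/\varepsilon_2$ the shapes remain correct, but the weights follow (2.6). The target is an equilibrium of this equation only for the symmetric mixture.

Several questions remain open. We have not quantified the number of particles needed in Theorem 3.7, and we do not know whether (A) can be removed. General initial data, several modes in general position, and the dynamics after a mode has been emptied require further tail estimates. It would also be useful to know whether a gradient-free correction of the noise can restore $\gamma=1$ at a fixed kernel width.
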